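# When the sign rule controls Shannon information: Non-Gaussian stimuli, spike counts, and higher-order correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sign rule* of Hu, Zylberberg and Shea-Brown states that a population code benefits from noise correlations that oppose its signal correlations. For Shannon information, they proved it only for jointly Gaussian stimuli and responses. We compare the information $I$ with its trial-shuffled value $I_{\rm ind}$ for general stimulus distributions and any population size, without assuming weak correlations. There are three main results.

(1) For latent Gaussian noise, under mild integrability conditions, $I\ge I_{\rm ind}$ whenever each correlated pair has a signal interaction of constant sign, opposite to its noise correlation. This covers the jointly Gaussian case, and also binary and Poisson neurons with monotone tuning. For Gaussian and Ising populations we prove a converse under a sign condition on the readout weights.

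(2) For binary, Poisson or fixed-variance Gaussian neurons monotonically tuned to a scalar stimulus, the pairwise sign rule alone gives $I\ge I_{\rm ind}-12$ bits, *whatever the higher-order correlations*. The constant cannot be reduced to zero, and without monotonicity no constant suffices.

(3) For arbitrary smooth tuning to a $K$-dimensional stimulus, with Gaussian noise of fixed variances and finite signal power, the local sign rule gives $I\ge I_{\rm ind}/(2K)$. This factor is optimal. A smaller factor holds for spike counts with latent Gaussian noise and bounded dynamic range.

## Author Summary

Correlations between pairs of neurons can be measured, but the information in a population depends on the joint statistics of all its cells. We ask what the signs of the pairwise correlations guarantee about that information. The answer depends on whether tuning is monotone, and on whether shared variability comes from underlying Gaussian inputs. In the models we study, both properties together ensure that favorable signs lose no information. Either property alone limits the loss. With neither, almost all of the information can be lost.

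## Introduction

Correlated variability can raise or lower the accuracy of a neural code [2,3]. Hu, Zylberberg and Shea-Brown [1, Theorem 1] proved that accuracy exceeds that of independent neurons if signal and noise correlations disagree in sign for every pair. They also showed that agreeing signs lower accuracy when correlations are very weak.

Two of their three measures of accuracy concern linear decoders. The third is mutual information in a jointly Gaussian model, which requires a Gaussian stimulus, linear tuning and Gaussian noise. Their theorem is therefore a statement about covariance matrices, and they list nonlinear decoding and higher-order correlations among its limitations.

For spiking neurons, the Shannon information has been expanded for short time windows [4] and for small correlations [5,6]. It also has an exact decomposition into terms that involve all response patterns [7]. We know of no earlier guarantee from pairwise signs that holds for non-Gaussian populations of any size and any correlation strength.

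We prove three such guarantees. The first extends the mutual information statement of [1] to non-Gaussian stimuli, nonlinear tuning and spike counts. The second makes no assumption about higher-order correlations, and shows that for monotone tuning they can cost only a universal number of bits. The third drops monotonicity and finds the exact worst case for Gaussian noise of fixed variances.

## Results

We first fix notation. We then state the sign rule for Shannon information (Theorem 1) and its converse (Theorem 2), followed by the bounds for arbitrary higher-order correlations (Theorem 3) and arbitrary tuning (Theorem 4). All proofs are in Methods.

### Problem setup

A stimulus $S\in\mathbb R^K$ with distribution $\pi$ evokes responses $X=(X_1,\dots,X_N)$. Each $X_i$ takes values in $\mathbb R$ or in a set of at least two consecutive integers. On that set it has a positive density or mass function $p_i(x\mid s)$, with mean $\mu_i(s)$ and finite variance. The noise covariances $C_{ij}(s)=\operatorname{cov}(X_i,X_j\mid S=s)$ may depend on $s$. Hypotheses "for all $s$" refer to a set of stimuli carrying $\pi$.

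The shuffled response $Y$ has conditional and marginal densities
$$q_s(y)=\prod_i p_i(y_i\mid s),\qquad q(y)=\int q_s(y)\,\pi(ds).$$
We compare $I=I(S;X)$ with $I_{\rm ind}=I(S;Y)$, both in nats.

A neuron is **standard** if it is Bernoulli, Poisson, or Gaussian with a stimulus-independent variance.

The noise is **latent Gaussian** if, given $s$, we can write $X_i=h_{i,s}(Z_i)$ with each $h_{i,s}$ nondecreasing and $Z\sim\mathcal N(0,R(s))$, where $R(s)$ is a positive definite correlation matrix. This allows any single-neuron distributions and includes the spike models of [8]. The measured covariance $C_{ij}(s)$ has the sign of $R_{ij}(s)$. This follows from Hoeffding's covariance formula, since bivariate normal quadrant probabilities increase strictly with the correlation [9].

A random vector is **negatively associated** if nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.

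### The sign rule for Shannon information

For a function $f$ of the responses, with $x_i<x_i'$, $x_j<x_j'$ and the other coordinates fixed, put
$$\Delta_{ij}f=\frac{f(x_i',x_j')-f(x_i',x_j)-f(x_i,x_j')+f(x_i,x_j)}{(x_i'-x_i)(x_j'-x_j)}.$$
Inequalities for $\Delta_{ij}f$ are meant for every such choice. We call $\Delta_{ij}\log q$ the **signal interaction** of the pair. It does not depend on the noise correlations.

In this subsection we assume:

**(R)** The $p_i$ are bounded and $\mathbf E X_i^2<\infty$. Also, $\mathbf E|\log p_i(X_i\mid\tilde S)|<\infty$, both for $\tilde S=S$ and for $\tilde S\sim\pi$ independent of $X$.

This holds in the jointly Gaussian model. It also holds for standard neurons whose means stay in a compact subset of their allowed range.

**Theorem 1.** *Assume (R) and latent Gaussian noise. Suppose that each pair $i<j$ either is uncorrelated for all $s$, in which case set $\kappa_{ij}=0$, or has a sign $\sigma_{ij}=\pm1$ and a number $\kappa_{ij}\ge0$ with*
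$$\sigma_{ij}\,\Delta_{ij}\log q\ge\kappa_{ij},\qquad \sigma_{ij}\,C_{ij}(s)\le0\ \text{ for all }s.$$
*Then*
$$I\ \ge\ I_{\rm ind}+\sum_{i<j}\kappa_{ij}\,\mathbf E|C_{ij}(S)|. \tag{1}$$
*Latent Gaussian noise can be replaced by negative association given $s$, provided $\Delta_{ij}\log q\ge\kappa_{ij}\ge0$ for every pair.*

The signs $\sigma_{ij}$ can often be read off the tuning curves.

**Proposition 1.** *Assume (R).*

*(a) Suppose that for all $s,s'$ the ratios $p_i(\cdot\mid s')/p_i(\cdot\mid s)$ and $p_j(\cdot\mid s')/p_j(\cdot\mid s)$ are monotone in the same direction. Then $\Delta_{ij}\log q\ge0$. For standard neurons this condition is*
$$(\mu_i(s)-\mu_i(s'))(\mu_j(s)-\mu_j(s'))\ge0\quad\text{for all }s,s'.$$
*Opposite directions give $\Delta_{ij}\log q\le0$.*

*(b) In the jointly Gaussian model, $\Delta_{ij}\log q=A_i^0\cdot A_j^0$, where the $A_i^0$ are the vectors that define signal correlation for mutual information in [1], evaluated at independent noise.*

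By (b), Theorem 1 contains the Gaussian sign rule of [1], including its strict inequality. By (a), it also applies to binary or Poisson neurons with monotone tuning curves of any shape. It applies as well to von Mises curves of different widths and gains, if correlated cells have equal or antipodal preferred stimuli.

### A converse at any correlation strength

Consider populations of the form
$$p(x\mid s)=\nu(x)\exp\big(\theta(s)\cdot x-\psi(s)\big).$$
Here $\theta_i(s)$ is the weight that an optimal decoder gives neuron $i$ when scoring stimulus $s$.

**Theorem 2.** *Let $\mathbf E\|\theta(S)\|^2<\infty$. Then $I\le I_{\rm ind}$ in each of the following cases.*

*(a) The noise is Gaussian with a fixed covariance $C\succ0$, so that $\theta=C^{-1}\mu$, and*
$$C_{ij}\operatorname{cov}\big(\theta_i(S),\theta_j(S)\mid X=x\big)\ge0\quad\text{for all }x\text{ and }i\ne j.$$

*(b) The responses are binary, $\nu(x)=\exp\sum_{i<j}J_{ij}x_ix_j$ with $J_{ij}\ge0$, and each $\theta_i$ is a nondecreasing function of a scalar stimulus.*

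In the jointly Gaussian model, the posterior covariance in (a) does not depend on $x$, and it tends to $A_i^0\cdot A_j^0$ as the noise correlations vanish. So (a) covers the weak-correlation regime of [1].

It also constrains the opposite regime. Take linear tuning $\mu(s)=sv$ to a scalar stimulus, with all $v_i\ne0$ and $C_{ij}v_iv_j\ge0$. However strong these correlations are, they can help only if some weight $(C^{-1}v)_i$ has the opposite sign to $v_i$.

### Higher-order correlations cost a bounded number of bits

We now drop every model of the joint distribution. A neuron with a scalar stimulus is **monotone** if, after replacing $X_i$ by $-X_i$ when necessary, $p_i(x\mid s')/p_i(x\mid s)$ is nondecreasing in $x$ for $s<s'$. Standard neurons with monotone tuning curves have this property. We make these reflections once and for all, and still call the reflected neurons standard. The sign rule then reads $C_{ij}(s)\le0$ for $i\ne j$.

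**Theorem 3.** *Let monotone neurons encode a scalar stimulus with any distribution. Suppose that for some $\lambda\ge1$ and all $s$,*
$$\operatorname{var}\Big(\sum_i f_i(X_i)\,\Big|\,s\Big)\le\lambda\sum_i\operatorname{var}\big(f_i(X_i)\mid s\big) \tag{2}$$
*for all bounded nondecreasing $f_i$. If the neurons are standard, it suffices instead to assume (2) for $f_i(x)=w_ix$ with $w_i\ge0$. Then*
$$I\ \ge\ I_{\rm ind}-\log\lambda-8.21.$$
*In particular, standard monotone neurons that obey the sign rule lose less than 12 bits.*

The last assertion follows by expanding the variance in (2), which gives $\lambda=1$. For standard neurons that violate the sign rule, $\lambda$ can be any uniform bound on the largest eigenvalue of the noise correlation matrix.

Condition (2) involves only pairs of neurons. The bound on the loss is independent of $N$, of the tuning curves and of $\pi$, although $I_{\rm ind}$ can be arbitrarily large. Its form cannot be improved:

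**Proposition 2.** *There are populations of binary neurons, encoding a scalar stimulus, with the following properties.*

*(a) With monotone tuning and zero noise correlations, seven neurons can have $I<I_{\rm ind}-0.17$. With more neurons, $I/I_{\rm ind}$ can be arbitrarily small.*

*(b) For each integer $\lambda\ge1$, monotone populations satisfying (2) can have $I_{\rm ind}-I$ arbitrarily close to $\log\lambda$.*

*(c) For each $n=2^m-1$, a population with single-peaked tuning and zero noise correlations can have $I\le\log(n+1)$ and $I_{\rm ind}>(n-1)\log2$.*

### Arbitrary tuning curves

For differentiable tuning with nonzero gradients, the hypothesis of [1] for linear Fisher information is, in its nonstrict form,
$$C_{ij}(s)\,\nabla\mu_i(s)\cdot\nabla\mu_j(s)\le0\quad\text{for all }s\text{ and }i\ne j. \tag{3}$$
We call this the **local sign rule**. It does not force a gain in Shannon information, but in the following models it preserves a fixed fraction.

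**Theorem 4.** *Suppose (3) holds for a $K$-dimensional stimulus.*

*(a) If $X$ given $s$ is Gaussian, its variances do not depend on $s$, and $\mathbf E\|\mu(S)\|^2<\infty$, then*
$$I\ge\frac{I_{\rm ind}}{2K}.$$
*The constant is optimal for every $K$.*

*(b) Suppose the noise is latent Gaussian and $Q\ge1$. Suppose each neuron either is Poisson with $\mu_i(s)\le Q\mu_i(s')$ for all $s,s'$, or satisfies $p_i(x\mid s)\le Qp_i(x\mid s')$ for all $x,s,s'$. Then*
$$I\ge\frac{I_{\rm ind}}{1+2K(4+\log Q)}.$$

## Discussion

### Summary

For standard neurons obeying the sign rule, and under the side conditions stated above, the guarantees are as follows.

| | Latent Gaussian noise | Any higher-order correlations |
|---|---|---|
| Monotone tuning, scalar stimulus | No loss (Theorem 1) | Loss below 12 bits (Theorem 3) |
| Arbitrary tuning | A fixed fraction survives (Theorem 4) | No uniform additive or multiplicative bound (Proposition 2) |

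### Convexity in the noise covariance

The proof in [1] relies on convexity of information in the noise covariance. The Discussion of [1] asserts that this convexity extends to conditionally Gaussian responses. It does not, because the mixture used in that argument is no longer Gaussian.

For example, take two unit-variance neurons with correlation $\rho$ and equiprobable means $\pm(1,1)$. The Bhattacharyya bound gives $0<H(S\mid X)\le e^{-1/(1+\rho)}$. A positive concave function on $(-1,1)$ cannot vanish this fast at $-1$, so $I$ is not convex in $\rho$. A related failure along the heat flow appears in [10]. Our proofs do not use convexity in the covariance.

### Relationship to previous work

Mahuas and colleagues [5,6] analyze the sign rule through a small-correlation expansion, Gaussian models and retinal data. They find that strong correlations violating the rule can be beneficial. Theorem 2 gives conditions under which this cannot happen.

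The starting inequality in our proof of Theorem 1 is known: its right side is the stimulus-independent correlation term of Pola and colleagues [7]. Our contribution there is to determine its sign from pairwise data, using total positivity [11] and classical comparison inequalities [9,12].

Cheng and Börgers [13] also compare joint distributions with fixed conditional marginals, mainly for two binary signals. They use the more demanding Blackwell order.

The proof of Theorem 3 uses the multiscale testing idea of Le Cam and Birgé [14] and Shtarkov's likelihood envelope [15]. Our bound on that envelope adapts maximal inequalities for associated variables [16] and the pathwise form of Doob's inequality [17]. The change of measure in Theorem 4(b) follows Zhang [18].

### Limitations and extensions

The best constant in Theorem 3 lies between $0.17$ and $8.21$ nats, and we have not determined it. We also do not know whether the term $\log Q$ in Theorem 4(b) is needed. For $K\ge2$, the example showing that Theorem 4(a) is optimal has some zero signal correlations, so strict signs might allow a better factor.

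### Experimental implications

The shuffled information can be estimated for thousands of neurons [19], whereas their joint distribution cannot be sampled adequately. For standard monotone neurons, Theorem 3 bounds the true information from below using only single-neuron statistics and pairwise covariances. Its constant is too large for experiments with few stimuli. Its main consequence concerns scaling: while $\lambda$ stays bounded, unmeasured higher-order correlations cannot make $I$ saturate if $I_{\rm ind}$ grows without bound.

## Methods

### Notation and standard tools

Write $\mathrm{KL}$ for relative entropy. The Bhattacharyya distances are
$$d_i(s,s')=-\log\int\sqrt{p_i(x\mid s)\,p_i(x\mid s')},\qquad D(s,s')=\sum_i d_i(s,s')=-\log\int\sqrt{q_sq_{s'}}.$$
We use four known facts.

- **Donsker–Varadhan inequality.** For probability laws $P,P_0$ and $P$-integrable $h$, we have $\mathbf E_Ph\le\mathrm{KL}(P\|P_0)+\log\mathbf E_{P_0}e^h$.
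- **Harris and FKG inequalities** [20]. Product measures, and Ising measures with nonnegative couplings, are *associated*: any two nondecreasing functions have nonnegative covariance.
- **Supermodular comparison** [12]. Let $V^\perp$ have independent coordinates with the marginals of $V$, and let $\Delta_{ij}f\ge0$ for all $i\neq j$. When the expectations exist, $\mathbf Ef(V)\le\mathbf Ef(V^\perp)$ if $V$ is negatively associated. The reverse inequality holds if $V$ is associated.
- **Gaussian Hölder inequality** [21]. If $Z\sim\mathcal N(0,R)$ has unit variances and $R\preceq\Lambda\,\mathrm{Id}$, then $\mathbf E\prod_if_i(Z_i)\le\prod_i(\mathbf Ef_i(Z_i)^\Lambda)^{1/\Lambda}$ for $f_i\ge0$.

For a positive function $k(s,x)$, let $\bar k(x)=\int k(s,x)\,\pi(ds)$. The first fact, with $h=\log(k/\bar k)$, gives
$$I(S;V)\ge\mathbf E\log k(S,V)-\mathbf E\log\bar k(V) \tag{4}$$
for any response $V$ for which both terms are finite. Equality holds if $k$ is the conditional density of $V$, up to a factor depending only on $x$.

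We also use a sample $S'$ from the posterior given $X$, drawn conditionally independently of $S$. The triples $(S,S',X)$ and $(S',S,X)$ have the same law. Draw $Y$ from $q_S$, independently of $(X,S')$ given $S$. The chain rule and data processing give
$$I_{\rm ind}\le I(S;S')+I(S;Y\mid S')\le I+I(S;Y\mid S'). \tag{5}$$

### Proof of Theorem 1: a gain in Shannon information

We decode $X$ with the likelihood of the shuffled population. The effect of the correlations is then controlled by a signed version of the Plackett–Slepian argument [9].

**Lemma 1.** *Let $Z\sim\mathcal N(0,R)$ with $R$ a positive definite correlation matrix. Suppose that $|g(z)|\le\sum_iw_i(z_i)$, where $w_i\ge0$ and $\mathbf Ew_i(Z_i)<\infty$. If $R_{ij}\Delta_{ij}g\le0$ for all $i<j$, then $\mathbf Eg(Z)\le\mathbf Eg(Z^\perp)$.*

*Proof.* First suppose that $|g(z)|e^{-c\|z\|^2}$ is integrable for every $c>0$. Let $\varphi_t$ be the centered Gaussian density with covariance $(1-t)\mathrm{Id}+tR$. Then $\partial_t\varphi_t=\sum_{i<j}R_{ij}\partial_i\partial_j\varphi_t$. Write $\Delta^\epsilon_{ij}$ for the quotient with both increments equal to $\epsilon$. Dominated convergence and translation of the integration variable give
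$$\frac d{dt}\int g\varphi_t=\sum_{i<j}R_{ij}\lim_{\epsilon\downarrow0}\int(\Delta^\epsilon_{ij}g)\,\varphi_t\le0.$$
Integrating over $t\in[0,1]$ proves this case.

For general $g$, clamp each coordinate to an interval $[l_i,u_i]$ before applying $g$. This preserves the sign conditions. Since $\mathbf Ew_i(Z_i)<\infty$, we can let $u_i\to\infty$ along a sequence on which $w_i$ is finite and $w_i(u_i)\mathbf P(Z_i>u_i)\to0$. We choose $l_i\to-\infty$ in the same way. The clamped functions satisfy the first case and converge to $g$ in $L^1$ under both laws. ∎

*Proof of Theorem 1.* Apply (4) with $k(s,x)=q_s(x)$. Since $\log q_s$ is a sum of single-neuron terms, $\mathbf E\log q_S(X)=\mathbf E\log q_S(Y)$. Hence
$$I-I_{\rm ind}\ge\mathbf E\log q(Y)-\mathbf E\log q(X). \tag{6}$$
These terms are finite by (R). Indeed, $\log q$ is bounded above, and Jensen's inequality gives $\log q(x)\ge\sum_i\int\log p_i(x_i\mid s)\,\pi(ds)$.

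Put
$$f(x)=\log q(x)-\sum_{i<j}\sigma_{ij}\kappa_{ij}x_ix_j.$$
The same bounds show that $|f|$ is dominated by a sum of integrable single-neuron functions. Also, $\sigma_{ij}\Delta_{ij}f\ge0$ for every correlated pair, and composing with the maps $h_{i,s}$ preserves these signs. Lemma 1 therefore gives $\mathbf E[f(X)\mid s]\le\mathbf E[f(Y)\mid s]$ for almost every $s$. Under negative association, take all $\sigma_{ij}=1$ and use supermodular comparison instead.

The right side of (6) is thus at least $-\sum_{i<j}\sigma_{ij}\kappa_{ij}\mathbf EC_{ij}(S)$, which proves (1). ∎

### Proof of Proposition 1: the sign of the signal interaction

(a) Fix the other coordinates and put $m(ds)=\prod_{k\ne i,j}p_k(x_k\mid s)\,\pi(ds)$. Let
$$W_i(s,s')=p_i(x_i\mid s)p_i(x_i'\mid s')-p_i(x_i'\mid s)p_i(x_i\mid s'),$$
and define $W_j$ likewise. Expanding gives the composition formula of total positivity:
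$$q(x_i',x_j')q(x_i,x_j)-q(x_i',x_j)q(x_i,x_j')=\tfrac12\iint W_iW_j\,m(ds)\,m(ds').$$
The sign of $W_i$ is the direction of the likelihood ratio of neuron $i$. For a standard neuron, this is the sign of $\mu_i(s')-\mu_i(s)$. The claim follows.

(b) Let $\mu(s)=Hs$ up to a constant, let $\Sigma=\operatorname{cov}(S)$, and let $C_0$ be the diagonal part of $C$. Put
$$\Gamma=H\Sigma H^T+C_0,\qquad L=H\Sigma,\qquad M=\Sigma-L^T\Gamma^{-1}L.$$
The vectors $A_i^0$ of [1] are the rows of $A^0=\Gamma^{-1}LM^{-1/2}$. The Woodbury identity gives $\Gamma^{-1}L=C_0^{-1}HM$ and
$$A^0(A^0)^T=C_0^{-1}HMH^TC_0^{-1}=C_0^{-1}-\Gamma^{-1}.$$
Since $q$ is Gaussian with covariance $\Gamma$, we have $\Delta_{ij}\log q=-(\Gamma^{-1})_{ij}=A_i^0\cdot A_j^0$. ∎

### Proof of Theorem 2: the converse

Now we decode $Y$ with the likelihood of the correlated population. Take $k(s,x)=\exp(\theta(s)\cdot x-\psi(s))$ and $g=\log\bar k$. Inequality (4) is an equality for $X$, and $\log k$ is affine in $x$. Hence
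$$I_{\rm ind}-I\ge\mathbf Eg(X)-\mathbf Eg(Y).$$
Differentiation gives $\partial_i\partial_jg(x)=\operatorname{cov}(\theta_i,\theta_j)$ under the law proportional to $k(s,x)\pi(ds)$.

In case (a), $g$ lies between an affine function and $x^TC^{-1}x/2$. So Lemma 1 applies to $-g$ at each $s$, after centering and rescaling the coordinates.

In case (b), the covariances are nonnegative because the $\theta_i$ are nondecreasing in the same scalar. Given $s$, the responses are associated by the FKG inequality, so supermodular comparison applies.

In both cases $\mathbf Eg(X)\ge\mathbf Eg(Y)$. ∎

### Proof of Theorem 3: arbitrary higher-order correlations

We cut the stimulus axis into bins of bounded Bhattacharyya length. Lemma 3 shows that $Y$ carries a bounded amount of information within a bin. Lemmas 2 and 4 provide tests showing that $X$ locates the bin up to a bounded amount of entropy.

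Throughout, $q_{s'}/q_s$ is nondecreasing in every coordinate when $s<s'$. By Harris's inequality, the mean of a nondecreasing function under $q_s$ is therefore nondecreasing in $s$.

**Lemma 2.** *If $a\le b\le c$, then $D(a,c)\ge D(a,b)+D(b,c)$.*

*Proof.* Apply Harris's inequality under $q_b$ to the nonincreasing function $\sqrt{q_a/q_b}$ and the nondecreasing function $\sqrt{q_c/q_b}$. ∎

**Lemma 3.** *For stimuli $s_0<\dots<s_n$,*
$$\int\max_kq_{s_k}\le3+4D(s_0,s_n).$$

*Proof.* Write $q_k=q_{s_k}$, $r_k=\sqrt{q_k}$, $\bar r_k=\max_{u\le k}r_u$ and $D_k=D(s_0,s_k)$.

*Step 1: $\int r_k\bar r_k\le2$.* Fix $t>1$. For $u\le k$, let
$$A_u=\Big\{\max_{u\le v\le k}q_v/q_k\ge t\Big\}.$$
These sets have nonincreasing indicators, and $A_0\supseteq\dots\supseteq A_k=\emptyset$. On $A_u\setminus A_{u+1}$ we have $q_u\ge tq_k$. Hence
$$t\,q_k(A_u\setminus A_{u+1})\le q_u(A_u)-q_u(A_{u+1})\le q_u(A_u)-q_{u+1}(A_{u+1}).$$
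Summing over $u$ gives $q_k(A_0)\le1/t$. Therefore
$$\int r_k\bar r_k=\mathbf E_{q_k}[\bar r_k/r_k]\le1+\int_1^\infty z^{-2}\,dz=2.$$

*Step 2: $\int\bar r_k(r_k-r_{k+1})\le2(D_{k+1}-D_k)$.* The function $e^{D_k}r_0r_k$ is a product probability density. Apply Harris's inequality under it to the nondecreasing functions $\bar r_k/r_0$ and $r_{k+1}/r_k$. This gives
$$\int\bar r_kr_{k+1}\ge e^{-(D_{k+1}-D_k)}\int\bar r_kr_k.$$
By Lemma 2, $D_{k+1}\ge D_k$. The claim follows from Step 1 and $1-e^{-z}\le z$.

*Step 3.* Put $\Phi_k=\bar r_k^2-2\bar r_kr_k$, so that $\Phi_0=-q_0$. Since $|\bar r_{k+1}-r_{k+1}|\le|\bar r_k-r_{k+1}|$,
$$\Phi_{k+1}=(\bar r_{k+1}-r_{k+1})^2-r_{k+1}^2\le\Phi_k+2\bar r_k(r_k-r_{k+1}).$$
Sum over $k$, integrate, and use both steps:
$$\int\bar r_n^2\le2\int\bar r_nr_n-1+4D_n\le3+4D_n.\qquad∎$$

**Lemma 4.** *For $a<b$ with $D(a,b)>0$, there is a test based on $X$ that answers "left" or "right" with the following property. It answers "right" under any $s\le a$, or "left" under any $s\ge b$, with probability at most $2\lambda/D(a,b)$.*

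*Proof.* We construct nondecreasing functions $f_i$ whose means are nonpositive for $s\le a$ and nonnegative for $s\ge b$, and which in both ranges satisfy
$$|\mathbf E_sf_i|\ge d_i(a,b),\qquad\operatorname{var}_sf_i\le2|\mathbf E_sf_i|. \tag{7}$$
The test answers "right" when $T=\sum_if_i(X_i)>0$. By (2) and (7), $|\mathbf E_sT|\ge D(a,b)$ and $\operatorname{var}_sT\le2\lambda|\mathbf E_sT|$. Chebyshev's inequality then proves the lemma.

*General neurons.* Write $p_a,p_b$ for the two densities of neuron $i$, and put
$$\phi=\frac{p_b-p_a}{p_a+p_b},\qquad\delta=\frac12\int\frac{(p_b-p_a)^2}{p_a+p_b}.$$
The function $\phi$ is nondecreasing with values in $[-1,1]$. Direct calculation gives $\mathbf E_b\phi=-\mathbf E_a\phi=\delta$ and $\mathbf E_a\phi^2+\mathbf E_b\phi^2=2\delta$. Thus $\operatorname{var}_a\phi\le2\delta(1-\delta)$, and so $\mathbf E_a(1+\phi)^2\le1-\delta^2$.

For $s\le a$, monotonicity gives $m:=-\mathbf E_s\phi\ge\delta$ and $\mathbf E_s(1+\phi)^2\le1-\delta^2$. Hence
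$$\operatorname{var}_s\phi\le1-\delta^2-(1-m)^2\le2m(1-\delta).$$
The case $s\ge b$ is symmetric. Moreover,
$$0<1-\delta=\int\frac{2p_ap_b}{p_a+p_b}\le e^{-d_i},$$
so $\delta/(1-\delta)\ge e^{d_i}-1\ge d_i$. Therefore $f_i=\phi/(1-\delta)$ satisfies (7).

*Standard neurons.* Here we need $f_i$ to be affine. For a Bernoulli neuron it already is. In the other cases, by symmetry, assume increasing tuning with means $\alpha\le\beta$ at $a,b$. Put $c=(\alpha+\beta)/2$ and $f_i(x)=w(x-c)$.

For a Poisson neuron take $w=(\beta-\alpha)/(\alpha+\beta)$. If the mean $\mu$ is at most $\alpha$ or at least $\beta$, then $w\mu\le2|\mu-c|$, which gives the variance bound. Also,
$$|\mathbf E_sf_i|\ge\frac{(\beta-\alpha)^2}{2(\alpha+\beta)}\ge\frac{(\sqrt\beta-\sqrt\alpha)^2}2=d_i.$$
For a Gaussian neuron of variance $v$ take $w=(\beta-\alpha)/(2v)$. Then
$$|\mathbf E_sf_i|\ge\frac{(\beta-\alpha)^2}{4v}=\operatorname{var}_sf_i=2d_i.\qquad∎$$

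*Proof of Theorem 3.* First let $\pi$ have finite support, and set $\tau=83\lambda$.

**Bins.** Let $a_0$ be the smallest stimulus. As long as one exists, let $a_{k+1}$ be the first stimulus $s>a_k$ with $D(a_k,s)>\tau$. Bin $k$ consists of the stimuli from $a_k$ up to, but excluding, $a_{k+1}$. The last bin contains all remaining stimuli.

Let $U$ and $U'$ be the bins of $S$ and of the posterior sample $S'$. By Lemma 3, all the densities $q_s$ in one bin are at most $3+4\tau$ times a common probability density. Hence $I(S;Y\mid U,S')\le\log(3+4\tau)$, and (5) gives
$$I_{\rm ind}-I\le H(U\mid U')+\log(3+4\tau). \tag{8}$$

**Tests at all scales.** A *block of level $j$* is a set of bins $\{m2^j,\dots,(m+1)2^j-1\}$. Attach to it the test of Lemma 4 between $a_{m2^j}$ and $a_{(m+1)2^j}$, when both exist. By Lemma 2, under any stimulus outside the block, this test names the wrong side with probability at most
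$$\epsilon_j=\frac{2\lambda}{2^j\tau}.$$

If $|U-U'|\ge2$, let $J$ be the largest level at which some block lies strictly between $U$ and $U'$. There are at most two such blocks at level $J$, because any three consecutive blocks contain a block of the next level.

Suppose $J=j$ and $U<U'$. Consider the level-$j$ block immediately to the right of the one containing $U$.

- If its test answers "right", it errs for $(S,X)$. The block is determined by $S$, so this has probability at most $\epsilon_j$.
- If its test answers "left", it errs for $(S',X)$. The block is one of the two immediately to the left of the one containing $U'$. Since $(S',X)$ has the law of $(S,X)$, this has probability at most $2\epsilon_j$.

By symmetry, $\mathbf P(J=j)\le6\epsilon_j$.

**Entropy of the bin.** Given $U'$, at most $4\cdot2^j$ values of $U$ give $J=j$, since the indices of their level-$j$ blocks must differ by 2 or 3. Give each such value weight $2^{-2j-5}$. Give weight $1/4$ to each value with $|U-U'|\le1$. The total weight is at most $3/4+\sum_{j\ge0}2^{-j-3}=1$. Gibbs' inequality yields
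$$H(U\mid U')\le\log4+\sum_{j\ge0}6\epsilon_j(2j+3)\log2=\log4+\frac{120\lambda\log2}{\tau}.$$
Since $3+4\tau\le335\lambda$, (8) gives
$$I_{\rm ind}-I\le\log\lambda+\log1340+\frac{120\log2}{83}<\log\lambda+8.21.$$

**General stimulus distributions.** Let $\pi_n$ be the empirical distribution of independent samples $S_1,\dots,S_n$ from $\pi$. Information is concave in the stimulus distribution, so $\mathbf EI(\pi_n)\le I$. With $Y$ drawn from $q_{S_1}$,
$$\mathbf EI_{\rm ind}(\pi_n)=\mathbf E[-\log W_n],\qquad W_n=\frac1n\sum_{k=1}^n\frac{q_{S_k}(Y)}{q_{S_1}(Y)}.$$
Almost surely $W_n\to W=q(Y)/q_{S_1}(Y)$, and $\mathbf EW_n=\mathbf EW=1$. Fatou's lemma, applied to $w-1-\log w\ge0$, gives $\liminf_n\mathbf EI_{\rm ind}(\pi_n)\ge I_{\rm ind}$. Averaging the finite-support bound and letting $n\to\infty$ completes the proof. ∎

### Proof of Proposition 2: examples of loss

The examples below use firing probabilities 0 or 1. To make all probabilities positive, flip each response independently with a small probability. This preserves the stated tuning and correlation properties, cannot increase $I$, and changes both informations continuously. Write $h$ for the binary entropy.

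A *pool* has $n=2^m-1$ neurons, indexed by the nonzero vectors $a\in\mathbb F_2^m$. When the pool is on, all of them fire. When it is off, draw $u$ uniformly from $\mathbb F_2^m$ and let neuron $a$ fire if $a\cdot u=0$. This is the classical construction of pairwise independent fair bits. All neurons of an off pool fire together with probability $\beta=1/(n+1)$. After shuffling, $\beta=2^{-n}$.

(a) Let one pool encode the two stimuli "off" and "on". If they are equiprobable, the information is
$$h\big((1+\beta)/2\big)-h(\beta)/2.$$
For $n=7$ this gives $I<0.497$ and $I_{\rm ind}>0.670$.

If instead "on" has probability $\epsilon\to0$, the information is $\epsilon\log(1/\beta)+o(\epsilon)$. Thus $I/I_{\rm ind}\to\log(n+1)/(n\log2)$, which tends to zero as $n$ grows.

(b) Let $S$ be uniform on $\{0,\dots,L\}$. For $k=1,\dots,L$, take a group of $\lambda$ neurons with identical responses. The group fires with probability $p$ if $S\ge k$ and is silent otherwise. Groups are conditionally independent, so (2) holds by the Cauchy–Schwarz inequality.

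Let $T$ be the highest group that fires, or 0 if none does. The posterior of $S-T$ is geometric with parameter $p$, truncated at $L-T$. Hence $H(S\mid X)\to h(p)/p$ as $L\to\infty$. Shuffling replaces $p$ by $1-(1-p)^\lambda$. Since $h(p)/p=1-\log p+o(1)$, the limiting loss tends to $\log\lambda$ as $p\to0$.

(c) Take $M=2^n$ equiprobable stimuli and $M$ conditionally independent pools. Stimulus $s$ turns on pool $s$ alone. The posterior is uniform over the pools in which every neuron fires. The information is therefore
$$\log M-\mathbf E\log(1+B),\qquad B\sim\operatorname{Bin}(M-1,\beta).$$
Since $\mathbf E(1+B)^{-1}\le1/(M\beta)$, Jensen's inequality gives $I\le\log(n+1)$. After shuffling, $\mathbf EB<1$, so $I_{\rm ind}>\log M-\log2$. ∎

### Proof of Theorem 4: arbitrary tuning

The local sign rule bounds the spectrum of the noise. We prove this first, and then convert the spectral bound into a bound on information.

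**Lemma 5.** *Let $R$ be a correlation matrix. If unit vectors $u_i\in\mathbb R^K$ satisfy $R_{ij}\,u_i\cdot u_j\le0$ for $i\ne j$, then $R\preceq2K\,\mathrm{Id}$.*

*Proof.* Write $R_{ij}=v_i\cdot v_j$. The Gram matrix of the vectors $v_i\otimes u_i$ is $\mathrm{Id}-B$, where $B$ has nonnegative entries. It is positive semidefinite, so $B\preceq\mathrm{Id}$. Taking absolute values entrywise gives $-z^TBz\le|z|^TB|z|\le\|z\|^2$. The Gram matrix therefore has norm at most 2. For any unit vector $x$,
$$\sum_i(v_i\cdot x)^2=\sum_{k=1}^K\sum_i\big((v_i\otimes u_i)\cdot(x\otimes e_k)\big)^2\le2K.\qquad∎$$

We apply the lemma with $u_i=\nabla\mu_i/\|\nabla\mu_i\|$, and put $\Lambda=2K$.

*Proof of (a).* Rescale the variances to 1, so that $C(s)\preceq\Lambda\,\mathrm{Id}$. Given $S=s$, add independent centered Gaussian noise of covariance $\Lambda\,\mathrm{Id}-C(s)$ to $X$. The result $W$ has conditional law $\mathcal N(\mu(s),\Lambda\,\mathrm{Id})$.

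Take $k(s,x)=\exp\big((\mu(s)\cdot x-\|\mu(s)\|^2/2)/\Lambda\big)$. Then $\log k$ is affine in $x$, and $\log\bar k$ is convex with at most quadratic growth. By (4) and Jensen's inequality,
$$I\ge\mathbf E\log k(S,X)-\mathbf E\log\bar k(X)\ge\mathbf E\log k(S,W)-\mathbf E\log\bar k(W)=I(S;W).$$
The average of $\Lambda$ conditionally independent copies of $W$ has the conditional law of $Y$. Information is subadditive over such copies, so $I_{\rm ind}\le\Lambda I(S;W)\le\Lambda I$.

For optimality, take $N=2K$ and two equiprobable stimuli. Choose smooth tuning curves whose mean vectors at these stimuli are $\pm\eta\mathbf 1$, and whose $2K$ gradients at each stimulus are $\pm e_1,\dots,\pm e_K$. Then $C=(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon\,\mathrm{Id}$ satisfies (3).

Two equiprobable Gaussians with a common covariance, at Mahalanobis distance $d$, carry information $d^2/8+o(d^2)$. Hence, as $\eta\to0$,
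$$\frac I{I_{\rm ind}}\to\frac{\mathbf 1^TC^{-1}\mathbf 1}{2K}=\frac1{2K(1-\epsilon)+\epsilon}.$$
Now let $\epsilon\to0$. ∎

*Proof of (b).* The latent correlations have the signs of $C(s)$, so $R(s)\preceq\Lambda\,\mathrm{Id}$. Define
$$F(s,s',x)=\frac1\Lambda\Big(\frac12\log\frac{q_{s'}(x)}{q_s(x)}+D(s,s')\Big).$$
The Gaussian Hölder inequality gives $\mathbf E[e^{F(s,s',X)}\mid S=s]\le1$ for all fixed $s,s'$.

Apply the Donsker–Varadhan inequality to the law of $(S,S',X)$, using the reference law in which $S'\sim\pi$ is independent of $(S,X)$. The relative entropy is $I(S';S,X)=I$, so $\mathbf EF(S,S',X)\le I$. The log-likelihood ratio in $F$ is integrable by the hypotheses, and it has mean zero by the symmetry of $S$ and $S'$. Thus
$$\mathbf ED(S,S')\le\Lambda I. \tag{9}$$

For $\alpha,\beta>0$ and $u=|\log(\alpha/\beta)|$,
$$(\alpha-\beta)\log\frac\alpha\beta=u\coth(u/4)\,(\sqrt\alpha-\sqrt\beta)^2\le(4+u)(\sqrt\alpha-\sqrt\beta)^2.$$
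Apply this to the two means of each Poisson neuron. For every other neuron, apply it pointwise to the two densities, integrate, and use $1-e^{-d_i}\le d_i$. Summing over neurons gives
$$\tfrac12\big(\mathrm{KL}(q_s\|q_{s'})+\mathrm{KL}(q_{s'}\|q_s)\big)\le(4+\log Q)\,D(s,s').$$
By symmetry and (9),
$$I(S;Y\mid S')\le\mathbf E\,\mathrm{KL}(q_S\|q_{S'})\le\Lambda(4+\log Q)\,I.$$
Substituting this into (5) proves the claim. ∎
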